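# Extreme quantile regions of heavy-tailed densities: error bounds and an exact criterion for estimability

Claude

*Autonomous unpublished manuscript*

**Abstract.** An extreme quantile region of a random vector in $\mathbb R^d$ is a lower level set of its density with very small probability $p$. We study its estimation from $n$ observations when $np\to c\in(0,\infty)$. We assume that the density, normalized by unknown matrices from a given closed unimodular group, converges in $L^1$ away from the origin to the density of a homogeneous measure $\nu$. The extreme value indices are positive but may differ, and their directions may be unknown. We construct an equivariant estimator and a data-driven bound on its relative error. Up to an arbitrarily small slack, the bound has the prescribed asymptotic coverage, without second order conditions. We then show that every density attracted to $\nu$ admits an equivariant estimator that is consistent, in probability content and in volume, if and only if each matrix in the group either preserves $\nu$ or moves it to infinite Hellinger distance. In that case our estimator, suitably tuned, is consistent. The criterion always holds for known axes. For unknown axes we evaluate it for smooth positive limit densities and for decreasing limit densities on the orthant.

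*Running title.* Estimability of extreme quantile regions.

*JEL codes.* C13, C14.

*AMS subject classifications.* Primary 62G32, 62G05; secondary 62G15, 60G55, 60G70.

*Key words and phrases.* Confidence bound, convex hull peeling, equivariance, Hellinger distance, level set, operator regular variation, rare event.

## 1 Introduction

Let $X$ be a random vector in $\mathbb R^d$, $d\ge2$, with distribution $P$ and density $f$. We call $Q$ a quantile region of probability $p$ if, for some $\beta$,
$$\{f<\beta\}\subset Q\subset\{f\le\beta\},\qquad PQ=p.$$
Its complement has the least volume among sets of probability $1-p$. The definition does not refer to coordinates: replacing $X$ by $gX$, for an invertible matrix $g$, replaces $Q$ by $gQ$.

Given a random sample $X_1,\dots,X_n$, we wish to estimate $Q$ when $p$ is of order $1/n$, so that $Q$ may well contain no observation. Einmahl and de Haan (2009), published as Einmahl, de Haan and Krajina (2013), found an estimator with $P(\widehat Q\triangle Q)/p\to0$ in probability. They consider two positive, heavy-tailed risks with a decreasing density and possibly different extreme value indices. Cai, Einmahl and de Haan (2011) did the same in any dimension for one common index. Their Remark 2 sets unequal indices aside as a separate project. It points out that marginal transformations are of limited help, and that almost every linear combination inherits the heaviest tail.

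Two questions remain. First, someone who uses $\widehat Q$ as an alarm region needs to know how large the error is for the sample at hand. Second, monitored quantities are often mixtures $X=MZ$ of underlying risks with different indices, with $M$ unknown. Typically all margins of $X$ then have the same index and the classical limit measure is degenerate, so neither theorem applies. Can $Q$ still be estimated?

We answer both questions, for $np\to c\in(0,\infty)$, under operator regular variation of the density in the $L^1$ sense. Our method estimates no extreme value index. It learns the shape of the tail at an intermediate level and then fits a linear image of this shape to the outermost observations. Averaging the fit over a group of matrices yields an error bound with asymptotically correct coverage, up to an arbitrarily small slack (Theorem 1).

Whether the error can tend to zero for all densities with a given limit measure is decided by a property of that measure which we call rigidity (Theorem 2). If it holds, our estimator, suitably tuned, is consistent. If it fails, consistency can be impossible even when $P$ is known up to a linear map. For unknown axes and a smooth positive limit density, rigidity means that the indices differ by at most $1/2$. For mixtures of positive risks with a decreasing limit density, it is an integral test that the indices alone do not determine (Theorem 3).

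Section 2 presents the estimator and the theorems, Section 3 works out examples, and Section 4 contains the proofs.

## 2 Main Results

Write $|B|$ for the volume of a set $B$ and $B_r$ for the closed ball of radius $r$ about the origin. The image of a measure $\mu$ under a matrix $g$ is $g\mu$. If $\mu$ has density $q$, then $g\mu$ has density $q_g(x)=q(g^{-1}x)/|\det g|$. We say that $q_n\to q$ *in the tail* if $\int_{B_r^c}|q_n-q|\to0$ for every $r>0$.

Fix a closed unimodular subgroup $\mathcal G$ of $GL_d(\mathbb R)$, with Haar measure $dg$. The group expresses what is known in advance. The main cases are the positive multiples of the identity (a common index), the positive diagonal matrices (known axes), and $GL_d(\mathbb R)$ itself (unknown axes).

We assume that there are unknown matrices $A_t\in\mathcal G$ such that
$$q^{(t)}(x):=t\,|\det A_t|\,f(A_tx)\to q(x)\quad\text{in the tail},\qquad t\to\infty. \tag{1}$$
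Here $q$ is the density of a nonzero measure $\nu$ that is finite on every $B_r^c$. This measure is homogeneous: for some matrix $E$ whose eigenvalues have positive real parts $\gamma_1,\dots,\gamma_d$,
$$s^E\in\mathcal G\quad\text{and}\quad\nu(s^EB)=\nu(B)/s,\qquad s>0,\ B\text{ Borel}. \tag{2}$$
The last identity says that $s^E\nu=s\nu$. Both $q$ and $E$ are unknown. Put $\Delta=\max_i\gamma_i-\min_i\gamma_i$.

We do not require continuity, positivity or monotonicity. By Scheffé's lemma, the model of Einmahl and de Haan (2009) satisfies (1) and (2) with diagonal $A_t$, and that of Cai, Einmahl and de Haan (2011) does so with scalar $A_t$. Throughout,
$$np\to c\in(0,\infty). \tag{3}$$

For an estimator $\widetilde Q$, jointly measurable in the sample and the point of $\mathbb R^d$, define
$$e(\widetilde Q)=\frac{P(\widetilde Q\triangle Q)}{p},\qquad v(\widetilde Q)=\frac{|\widetilde Q\triangle Q|}{|Q^c|}.$$
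We call $\widetilde Q$ *consistent* if both tend to zero in probability. The second loss is included because the first ignores points where $f=0$. We call $\widetilde Q$ *equivariant* if transforming the sample by $g\in\mathcal G$ turns it into $g\widetilde Q$.

Our estimator is built in two steps. Let the integers $m=m_n$, $k=k_n$ and the bandwidth $h=h_n$ satisfy
$$m/n\to0,\qquad k/m\to0,\qquad h\to0,\qquad kh^d\to\infty. \tag{4}$$

The first step produces a template from $X_1,\dots,X_m$. Consider all $T\in\mathcal G$ such that at most $k$ of these points lie outside the ellipsoid $TB_1$. Among them take $\widehat T$ with $|\det\widehat T|$ at most twice the infimum. We make this choice equivariantly, by making it on a Borel cross-section for the action of $\mathcal G$ on the basis $(X_1,\dots,X_d)$. Set
$$\widehat q(x)=\frac{\#\{i\le m:|x-\widehat T^{-1}X_i|\le h\}}{k\,|B_h|},$$
and let $\widehat\nu$ be the measure with this density. Choose $\widehat b$ and $\widehat S$ with
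$$\{\widehat q<\widehat b\}\subset\widehat S\subset\{\widehat q\le\widehat b\},\qquad\widehat\nu(\widehat S)=1,$$
breaking ties by distance from the origin. We expect that $P\approx p\,g\widehat\nu$ in the far tail, and $Q\approx g\widehat S$, for some $g\in\mathcal G$.

The second step finds this $g$ from $X_{m+1},\dots,X_n$. The first *layer* of a point set $\omega$ consists of those of its points that are extreme in $\operatorname{conv}(\omega\cup-\omega)$. Removing it and repeating gives the further layers. For an integer $\ell\ge1$, let $Y$ be the union of the first $\ell$ layers, and let $W$ be the symmetric convex hull of layer $\ell$. With $c_n=(n-m)p$, define a probability measure on $\mathcal G$ by
$$\widehat\pi(dg)\propto\exp\{-c_n\,(g\widehat\nu)(W^c)\}\prod_{x\in Y}\widehat q_g(x)\,dg.$$
For $r>0$ our estimator is the majority vote
$$\widehat Q=\Big\{x:\widehat\pi\{g:x\in g(\widehat S\setminus B_r)\}>\tfrac12\Big\}.$$
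For $\alpha\in(0,1)$ its error bound is
$$\widehat\delta=\inf\Big\{\delta:\widehat\pi\{g:(g\widehat\nu)(\widehat Q\triangle g\widehat S)\le\delta\}\ge1-\alpha\Big\}.$$
If $W$ has no interior or any of these objects is undefined, put $\widehat Q=\emptyset$ and $\widehat\delta=1$. The estimator $\widehat Q$ is equivariant.

**Theorem 1** *Assume (1)–(4), and fix $\ell\ge1$ and $r>0$. Then for every $\varepsilon>0$,*
$$\limsup_{n\to\infty}\mathbb P\big(e(\widehat Q)\le\widehat\delta-\varepsilon\big)\le1-\alpha\le\liminf_{n\to\infty}\mathbb P\big(e(\widehat Q)\le\widehat\delta+\varepsilon\big).$$

To describe when the error can be made small, define
$$J(g)=\int_{\mathbb R^d}(\sqrt{q_g}-\sqrt q)^2\in[0,\infty],\qquad g\in GL_d(\mathbb R),$$
$$\mathcal K=\{g\in\mathcal G:J(g)=0\},\qquad\mathcal N=\{g\in\mathcal G:J(g)<\infty\}.$$
We call $\nu$ *rigid* if $\mathcal N=\mathcal K$. Our main result says that every density satisfying (1) admits a consistent equivariant estimator if and only if $\nu$ is rigid.

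**Theorem 2** *Assume (2)–(4).*

*(a) Let $\nu$ be rigid. There is a constant $C$ such that, for every $f$ satisfying (1) and every $r>0$,*
$$\lim_{\ell\to\infty}\limsup_{n\to\infty}\mathbb P\big(e(\widehat Q)+v(\widehat Q)+\widehat\delta>Cr^d\big)=0. \tag{5}$$
*Consequently there are sequences $\ell_n\to\infty$ and $r_n\to0$, depending on $f$, such that $\widehat Q$ is consistent and $\widehat\delta\to0$ in probability under $gP$, for all $g\in\mathcal G$.*

*(b) Let $\nu$ not be rigid. There is a distribution $P_0$, whose density satisfies (1) and equals $q$ outside a ball, such that every sequence of estimators is inconsistent under $gP_0$ for Haar-almost every $g\in\mathcal G$. In particular, no equivariant estimator is consistent under $P_0$. If $q>0$ almost everywhere, or in the situation of Theorem 3(c), this holds for the loss $e$ alone.*

The criterion can be evaluated explicitly.

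**Theorem 3** *Assume (2).*

*(a) If $\mathcal G$ is commutative, or if $\Delta\le1/2$, then $\nu$ is rigid.*

*(b) Let $\mathcal G=GL_d(\mathbb R)$ and let $\sqrt q$ be locally Lipschitz on $\mathbb R^d\setminus\{0\}$. Then $\nu$ is rigid if and only if $\Delta\le1/2$.*

*(c) Let $\mathcal G=GL_d(\mathbb R)$ and $E=\operatorname{diag}(\gamma_1,\dots,\gamma_d)$. Let $q$ be nonincreasing in each coordinate on $(0,\infty)^d$ and zero elsewhere. Then $\nu$ is rigid if and only if*
$$\nu\{x:x_j<x_i\}=\infty\quad\text{whenever }\gamma_i>\gamma_j. \tag{6}$$
*Condition (6) holds whenever $\Delta\le1$.*

**Remark 1** The estimator in Theorem 2(b) may be designed with full knowledge of $P_0$. The one in Theorem 2(a) uses neither $\nu$ nor $E$, although the admissible tuning sequences depend on the distribution. Theorem 1 needs no such tuning. It holds for every fixed $\ell$ and $r$, whether or not $\nu$ is rigid. Since $|P\widehat Q/p-1|\le e(\widehat Q)$, it also bounds the false alarm probability.

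**Remark 2** For known axes, Theorems 2(a) and 3(a) give consistency in every dimension, with unequal indices and under first order conditions only. Since $c$ is arbitrary, a diagonal argument extends this to some sequences with $np\to0$. We do not quantify that range. Under their additional conditions, the two earlier theorems allow $\log(np)=o(\sqrt k)$.

**Remark 3** Related estimators are those of He and Einmahl (2017) for depth regions and of Pere, Ilmonen and Viitasaari (2024) for elliptical laws. Beranger, Padoan and Sisson (2021) compute Bayesian credible regions in the bivariate model. We know of no earlier frequentist coverage theorem for that model. For matrix normalization of tails, see Meerschaert and Scheffler (2001) and Balkema and Embrechts (2007). Indices belonging to unknown directions are estimated by Meerschaert and Scheffler (1999) and, for independent factors, by Virta et al. (2024). The value $1/2$ in Theorem 3 is reminiscent of the boundary $\gamma=-1/2$ of regular univariate estimation (Smith, 1985).

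**Remark 4** Several ingredients are classical. Averaging over a group goes back to Pitman (1939), and the resulting exact coverage to Stein (1965) and Hora and Buehler (1966). Müller and Wang (2017) base univariate tail inference on a fixed number of extremes. Minimum volume ellipsoids and hull peeling are discussed in Rousseeuw (1985) and Barnett (1976). Baldin and Reiß (2016) use the convex hull of a Poisson process as a stopping set. Infinite Hellinger distance between intensities makes Poisson laws mutually singular, in the spirit of Kakutani (1948). However, pairwise singularity does not in general allow a continuous parameter to be recovered; compare the randomized shifts of Shamov (2016). Our key step, Proposition 1, shows that homogeneity closes this gap.

## 3 Illustration

We evaluate the criterion analytically for $X=MZ$, where $Z$ is bivariate and $M$ is an unknown invertible matrix. Thus $\mathcal G=GL_2(\mathbb R)$.

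Let $Z$ follow the model of Einmahl and de Haan (2009), with $\gamma_1>\gamma_2$ and spectral measure $\Psi$. The vector $(x^{1/\gamma_1},y^{1/\gamma_2})$ has limit measure $\rho^{-2}d\rho\,d\Psi(\theta)$ in polar coordinates, so
$$\nu\{y<x\}=\int_0^{\pi/2}\Big(\frac{\cos^{\gamma_1}\theta}{\sin^{\gamma_2}\theta}\Big)^{1/(\gamma_1-\gamma_2)}d\Psi(\theta).$$
Hence $\nu$ is rigid exactly when
$$\int_0^1\theta^{-\gamma_2/(\gamma_1-\gamma_2)}\,d\Psi(\theta)=\infty.$$

Next let $Z$ have density proportional to $(1+|x|^a+|y|^b)^{-1}$, with $0<a<b$ and $1/a+1/b<1$. Then
$$q\propto\frac1{|x|^a+|y|^b},\qquad\gamma_1=\frac b{ab-a-b},\qquad\gamma_2=\frac a{ab-a-b}.$$
If $Z$ lives on the quadrant, (6) reduces to $\int_0^1x^{1-a}dx=\infty$, that is, to $\Delta\le1$. If $Z$ lives on the whole plane, Theorem 3(b) applies. The quadrant case in the first row below is an example of Einmahl and de Haan (2009).

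| $(a,b)$ | $(\gamma_1,\gamma_2)$ | Quadrant | Plane |
|---|---|---|---|
| $(3,4)$ | $(4/5,\,3/5)$ | rigid | rigid |
| $(5/2,5)$ | $(1,\,1/2)$ | rigid | rigid |
| $(2,4)$ | $(2,\,1)$ | rigid | not rigid |
| $(3/2,4)$ | $(8,\,3)$ | not rigid | not rigid |

Finally, for $\gamma_1>\gamma_2$ and $0<\eta\le1$, consider the decreasing limit density
$$q(x,y)=y^{\eta-1}\big(x^{1/\gamma_1}+y^{1/\gamma_2}\big)^{-(1+\gamma_1+\eta\gamma_2)},\qquad x,y>0.$$
Now (6) reduces to $\int_0^1x^{(\eta\Delta-1)/\gamma_1-1}dx=\infty$, that is, to $\Delta\le1/\eta$. So every spread $\Delta>1$ occurs both for rigid and for non-rigid measures.

## 4 Proofs

We assume (2) throughout, and (1), (3) and (4) whenever a sample is involved. An annulus is a set $\{a\le|x|\le a'\}$ with $0<a<a'$. We often use that $g\mapsto q_g$ is continuous for convergence in the tail. This follows by approximating $q$ with continuous functions of compact support.

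**Lemma 1** (i) For every $M$ there are an annulus $R$ and $\varepsilon>0$ such that $\nu\{x\in R:|u\cdot x|>\varepsilon\}>M$ for all unit vectors $u$.

(ii) The function $J$ is lower semicontinuous, $\{J\le1\}$ is compact in $GL_d(\mathbb R)$, $\mathcal N$ is a Borel subgroup of $\mathcal G$, and $\mathcal K$ is a compact subgroup.

**Proof** By (2), $\nu$ has infinite mass. Choose $R$ with $\nu(R)>M+1$. The sets $\{x\in R:|u\cdot x|\le\varepsilon\}$ have uniformly small volume for small $\varepsilon$, and hence uniformly small $\nu$-measure. This gives (i).

The function $J$ is the increasing limit of the corresponding integrals over $B_r^c$, which are continuous in $g$. Invariance of the Hellinger distance gives $J(g^{-1})=J(g)$ and $J(gg')^{1/2}\le J(g)^{1/2}+J(g')^{1/2}$. If $J(g)\le1$, then
$$\nu\{|gx|>1\}^{1/2}\le\nu(B_1^c)^{1/2}+1.$$
For a suitable unit vector $u$ we have $|gx|\ge\|g\|\,|u\cdot x|$ for all $x$. So (i) bounds $\|g\|$, and likewise $\|g^{-1}\|$. This proves (ii). □

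**Lemma 2** There is a unique $b>0$ such that $S=\{q\le b\}$ has $\nu(S)=1$, and $0<|S^c|<\infty$. Suppose that $0\le q_n\to q$ in the tail, $\{q_n<b_n\}\subset S_n\subset\{q_n\le b_n\}$, and $\int_{S_n}q_n=1$. Then
$$|S_n\triangle S|\to0,\qquad\int|q_n1_{S_n}-q1_S|\to0. \tag{7}$$

**Proof** For $a>0$,
$$\nu\{q\le a\}\le a|B_1|+\nu(B_1^c),\qquad|\{q>a\}|\le|B_1|+\nu(B_1^c)/a.$$
By (2), $q(s^Ex)=s^{-1-\operatorname{tr}E}q(x)$ almost everywhere. Therefore $\nu\{q\le a\}$ is a positive multiple of $a^{1/(1+\operatorname{tr}E)}$. This determines $b$ and shows that $|\{q=a\}|=0$. Also $|S^c|>0$, since $\nu(S^c)=\infty$.

Drop the requirement $\int_{S_n}q_n=1$ for the moment, and suppose that $b_n\to a>0$. For $\varepsilon,\eta>0$ and large $n$,
$$S_n\triangle\{q\le a\}\subset B_\varepsilon\cup\{|q-a|\le2\eta\}\cup\big(\{|q_n-q|>\eta\}\setminus B_\varepsilon\big).$$
Hence the volume of the left side tends to zero. Moreover,
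$$\int|q_n1_{S_n}-q1_{\{q\le a\}}|\le(b_n+a)|B_\varepsilon|+\int_{B_\varepsilon^c}|q_n-q|+\nu\big((S_n\triangle\{q\le a\})\setminus B_\varepsilon\big),$$
so this integral tends to zero too. Applying this to constant levels on either side of $b$ shows that $\int_{S_n}q_n=1$ forces $b_n\to b$. Then (7) follows. □

We first show that the template has the right shape.

**Lemma 3** Let $H=\widehat T^{-1}A_{m/k}$. There is a compact set $\mathcal H\subset\mathcal G$, not depending on $f$, with $\mathbb P(H\in\mathcal H)\to1$. The density of $H^{-1}\widehat\nu$ converges to $q$ in the tail, in probability.

**Proof** Let $\nu_n$ put mass $1/k$ at each point $A_{m/k}^{-1}X_i$, $i\le m$. Its mean has density $q^{(m/k)}$. By Chebyshev's inequality, $\nu_n(B)\to\nu(B)$ in probability for each Borel set $B$ bounded away from the origin.

Lemma 1(i) and a finite net of directions give an $\varepsilon>0$ such that $\inf_{|u|=1}\nu_n\{|u\cdot x|>\varepsilon\}>1$ with probability tending to one. On this event, every $T$ admitted in the definition of $\widehat T$ has $\|T^{-1}A_{m/k}\|\le1/\varepsilon$. For fixed $s>\nu(B_1^c)$, the matrix $T=A_{m/k}s^E$ is admitted with probability tending to one, and then $|\det H|\ge\frac12\det s^{-E}$. These two bounds define $\mathcal H$.

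The density of $H^{-1}\widehat\nu$ is the convolution of $\nu_n$ with the uniform density on $hH^{-1}B_1$. First replace $H$ by a fixed matrix. The mean of the convolution then converges to $q$ in the tail. By the Cauchy–Schwarz inequality, its expected $L^1$ deviation from the mean is $O((kh^d)^{-1/2})$ on each annulus. Outside $B_M$ this deviation is at most $2\nu(B_{M-1}^c)+o(1)$, which is small for large $M$. This proves the claim for fixed $H$.

The uniform densities on $H^{-1}B_1$, $H\in\mathcal H$, form a compact subset of $L^1$. Changing the kernel by $\eta$ in $L^1$ changes the convolution by at most $\eta\,\nu_n(B_{a/2}^c)$ in $L^1(B_a^c)$, for large $n$. A finite net therefore makes the convergence uniform over $\mathcal H$. □

Next we study the layers. Write $Y_\ell(\omega)$ for the union of the first $\ell$ layers of $\omega$. Let $\mathcal Y$ be the collection of finite sets $y$ with exactly $\ell$ layers, such that the symmetric convex hull $W(y)$ of the last layer has an interior. On sets of $j$ points use the measure $dy=dx_1\cdots dx_j/j!$. For an intensity $\lambda\ge0$ that is integrable on every $B_r^c$, put
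$$\varphi^\lambda(y)=\exp\Big(-\int_{W(y)^c}\lambda\Big)\prod_{x\in y}\lambda(x),\qquad y\in\mathcal Y.$$

**Lemma 4** For a Poisson process with intensity $\lambda$, the law of $Y_\ell$ restricted to $\mathcal Y$ has density $\varphi^\lambda$. We have $\int\varphi^{cq}=1$. If $\lambda_n\to cq$ in the tail, then $\int|\varphi^{\lambda_n}-\varphi^{cq}|\to0$. Also, the law of $A_{1/p}^{-1}Y$ converges in total variation to $\varphi^{cq}dy$.

**Proof** For $y\in\mathcal Y$ and $\omega\supset y$, apart from null events, $Y_\ell(\omega)=y$ if and only if $\omega\setminus y\subset W(y)$. The multivariate Mecke equation (Last and Penrose, 2017, Theorem 4.4) now gives the density.

A Poisson process $\Pi$ with intensity $cq$ has infinitely many points, any $d$ of them linearly independent, and only finitely many outside each ball. Each successive hull thus contains a ball about the origin and has finitely many vertices. Hence $Y_\ell(\Pi)\in\mathcal Y$ almost surely.

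Restricted to $B_\varepsilon^c$, the Poisson process with intensity $\lambda_n$ converges in total variation to the restriction of $\Pi$. So does the normalized sample, by (1) and the Poisson approximation of the binomial law. If $y=Y_\ell(\omega\setminus B_\varepsilon)$ lies in $\mathcal Y$ and $W(y)\supset B_{2\varepsilon}$, then $Y_\ell(\omega)=y$. For $\omega=\Pi$ this event has probability tending to one as $\varepsilon\downarrow0$. Both convergence statements follow. □

For a function $\psi\ge0$ on $\mathcal Y$, set
$$\psi_g(y)=\psi(g^{-1}y)\,|\det g|^{-\#y},\qquad\overline\psi(y)=\int_{\mathcal G}\psi_g(y)\,dg.$$
If $\varphi=\varphi^\lambda$, then $\varphi_g=\varphi^{\lambda_g}$. Define the posterior $\pi_y(dg)=\varphi_g(y)\,dg/\overline\varphi(y)$. For $\lambda=c_n\widehat q$ and $y=Y$ this is $\widehat\pi$.

**Lemma 5** Let $\varphi=\varphi^\lambda$.

(i) The function $\overline\varphi$ is integrable on each set $\mathcal Y_M=\{y:B_{1/M}\subset\operatorname{conv}(y\cup-y)\subset B_M\}$, and $0<\overline\varphi<\infty$ almost everywhere for $\varphi\,dy$.

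(ii) We have $\pi_{ay}=a\pi_y$ for $a\in\mathcal G$. For measurable $F\ge0$,
$$\int\varphi(y)\int F(g^{-1}y)\,\pi_y(dg)\,dy=\int\varphi(y)F(y)\,dy. \tag{8}$$

(iii) If $\varphi'$ and $\pi'$ belong to another intensity, then
$$\int\varphi(y)\,\|\pi_y-\pi'_y\|_1\,dy\le2\int|\varphi-\varphi'|,$$
where the distance is read as $2$ if $\pi_y'$ is undefined.

**Proof** If $gz$ and $g'z$ both lie in $\mathcal Y_M$, then $g'g^{-1}$ and its inverse have norm at most $M^2$. So the Haar measure of $\{g:gz\in\mathcal Y_M\}$ is bounded uniformly in $z$. Its integral against $\varphi(z)\,dz$ is $\int_{\mathcal Y_M}\overline\varphi$, which is therefore finite.

Left invariance gives $\overline\varphi(az)=|\det a|^{-\#z}\overline\varphi(z)$ and $\pi_{ay}=a\pi_y$. The set $\{\overline\varphi=0\}$ is invariant, so all $\varphi_g$ give it the same mass. Integration over $g$ shows that this mass is zero. This proves (i).

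On the invariant set $\{0<\overline\varphi<\infty\}$, the substitution $y=gz$ yields, for any $\psi\ge0$,
$$\int\frac{\varphi(y)}{\overline\varphi(y)}\,\overline\psi(y)\,dy=\iint\frac{\varphi(gz)}{\overline\varphi(gz)}\,\psi(z)\,dz\,dg=\int\frac{\psi(z)}{\overline\varphi(z)}\int\varphi_{g^{-1}}(z)\,dg\,dz=\int\psi(z)\,dz.$$
The last step uses unimodularity. Taking $\psi=\varphi F$ gives (8). Taking $\psi=|\varphi-\varphi'|$ gives (iii), because $\|\pi_y-\pi_y'\|_1\le2\overline\psi(y)/\overline\varphi(y)$. □

We now come to the central step. By homogeneity, doubling the intensity changes the law of the posterior only by a fixed linear distortion. We deduce that a second, independent Poisson process cannot make the posterior singular with respect to the first one. This in turn confines the posterior to a single coset of $\mathcal N$.

**Proposition 1** Let $\Pi$ be a Poisson process with intensity $cq$, and form the posterior with $\lambda=cq$. Almost surely, $\pi_{Y_\ell(\Pi)}$ converges weakly, as $\ell\to\infty$, to a probability measure $\pi^c_\Pi$ with $\pi_\Pi^c(\mathcal N)=1$.

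**Proof** *Convergence.* Give $(g,\Pi)$ the measure $\mathbb M=dg\otimes\mathbb P$. The joint density of $(g,Y_\ell(g\Pi))$ is $\varphi_g(y)$, so the conditional law of $g$ given $Y_\ell(g\Pi)$ is $g\pi_{Y_\ell(\Pi)}$. The events $\{Y_\ell(g\Pi)\in\mathcal Y_M\}$, $M=1,2,\dots$, depend only on the first layer and exhaust the space. They have finite measure by Lemma 5(i), so the martingale convergence theorem applies on each of them.

Every layer contains the farthest remaining point. Hence the $\sigma$-fields generated by $Y_\ell(g\Pi)$ increase to that generated by $g\Pi$. It follows that $\pi^c_\Pi$ exists almost surely, and that $g\pi^c_\Pi$ is the conditional law of $g$ given $g\Pi$. This holds for every $c>0$.

*Doubling the intensity.* Write $\Pi=\Pi_1\cup\Pi_2$, with independent Poisson processes of intensity $cq/2$, and extend $\mathbb M$ accordingly. Put
$$\mu_1=g\pi^{c/2}_{\Pi_1},\qquad\mu_2=g\pi^c_\Pi.$$
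Then $\mu_1$ is the conditional law of $g$ given $g\Pi_1$. Given $g$ and $\Pi$, the points are divided between $\Pi_1$ and $\Pi_2$ by fair coin tosses. So $\mu_2$ is the conditional law of $g$ given $(g\Pi_1,g\Pi_2)$.

Let $G=2^E$. Since $G\nu=2\nu$, the process $G\Pi_1$ has the same law as $\Pi$. Also, the likelihood at $u$ for the constant $c$ equals the likelihood at $uG$ for the constant $c/2$. Together with equivariance, this shows that
$$\pi^c_\Pi\ \text{ has the same law as the image of }\ \pi_{\Pi_1}^{c/2}\ \text{ under }\ u\mapsto GuG^{-1}. \tag{9}$$

*Absolute continuity.* We claim that $\mu_2\ll\mu_1$ almost everywhere for $\mathbb M$. Fix a compact set $\mathcal C\subset\mathcal G$ of positive Haar measure. Let $\mathbb E$ denote expectation under the normalized restriction of $\mathbb M$ to $\{g\in\mathcal C\}$. Let $D(g,\varepsilon)$ be the closed Euclidean ball about $g$ in $\mathbb R^{d\times d}$, and put $L=\|G\|\sup_{g\in\mathcal C}\|gG^{-1}g^{-1}\|$.

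A ball of radius $L\varepsilon$ can be covered by $N$ sets of diameter at most $\varepsilon$, with $N$ independent of $\varepsilon$. Over each such set, the integral of $\mu_i(dg)/\mu_i(D(g,\varepsilon))$ is at most one. By Fubini's theorem, for small $\varepsilon$,
$$\int_{\mathcal C}\frac{\mu_1(D(g,L\varepsilon))}{\mu_i(D(g,\varepsilon))}\,\mu_i(dg)\le N\mu_1(\mathcal C'),\qquad i=1,2,$$
where $\mathcal C'$ is a fixed compact neighborhood of $\mathcal C$ in $\mathcal G$. The $\mathbb M$-integral of $\mu_1(\mathcal C')$ is the Haar measure of $\mathcal C'$. Conditioning on $g\Pi_1$ for $i=1$, and on $(g\Pi_1,g\Pi_2)$ for $i=2$, we obtain a constant $C_0$, independent of $\varepsilon$, with
$$\mathbb ER_i\le C_0,\qquad R_i:=\frac{\mu_1(D(g,L\varepsilon))}{\mu_i(D(g,\varepsilon))},\qquad i=1,2. \tag{10}$$

By (9), the variables
$$\xi=\mu_2(D(g,\varepsilon)),\qquad\xi'=\pi_{\Pi_1}^{c/2}\{u:gGuG^{-1}\in D(g,\varepsilon)\}$$
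have the same law. They are positive almost surely, because $g$ lies in the support of its conditional law. By the choice of $L$ we have $\xi'\le\mu_1(D(g,L\varepsilon))$, that is, $\xi'/\xi\le R_2$.

For $\eta>0$, the variable $\log\{(\xi'+\eta)/(\xi+\eta)\}$ has mean zero and is at most $\log^+R_2$. Letting $\eta\downarrow0$, Fatou's lemma gives $\mathbb E\log R_2\ge0$. With (10),
$$\mathbb E\log^-R_2\le\mathbb E\log^+R_2\le C_0.$$
Thus both $R_1$ and $1/R_2$ are bounded in probability as $\varepsilon\downarrow0$. So is their product, and therefore
$$\liminf_{\varepsilon\downarrow0}\frac{\mu_2(D(g,\varepsilon))}{\mu_1(D(g,\varepsilon))}<\infty\quad\text{almost surely}.$$
Since $\mathcal C$ is arbitrary, this holds for $\mu_2$-almost every $g$, for almost every $(g\Pi_1,g\Pi_2)$. For finite Borel measures on a Euclidean space, that property is equivalent to $\mu_2\ll\mu_1$ (Mattila, 1995, Theorem 2.12). The claim is proved.

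*Conclusion.* Condition on $g\Pi_1$. Let $\mathsf P_a$ be the Poisson law with intensity $cq_a/2$, and let $\overline{\mathsf P}=\int\mathsf P_a\,\mu_1(da)$. The conditional law of $(g,g\Pi_2)$ is $\mu_1(da)\mathsf P_a(d\omega)$. By the claim, it has a density $\rho(a,\omega)$ with respect to $\mu_1\otimes\overline{\mathsf P}$. Hence $\mu_2=\rho(\cdot,\omega)\mu_1$, and $\mathsf P_a=\rho(a,\cdot)\overline{\mathsf P}$ for $\mu_1$-almost every $a$.

Restricted to $B_r^c$, the laws $\mathsf P_a$ and $\mathsf P_{a'}$ have Hellinger affinity
$$\exp\Big\{-\frac c4\int_{B_r^c}(\sqrt{q_a}-\sqrt{q_{a'}})^2\Big\}.$$
They are therefore mutually singular when $a^{-1}a'\notin\mathcal N$. For almost all such pairs, $\int\rho(a,\omega)\rho(a',\omega)\,\overline{\mathsf P}(d\omega)=0$. By Fubini's theorem,
$$(\mu_2\otimes\mu_2)\{(a,a'):a^{-1}a'\notin\mathcal N\}=0$$
almost everywhere. Since $\mu_2$ is the conditional law of $g$, we get $\mu_2(g\mathcal N)=1$. This says that $\pi_\Pi^c(\mathcal N)=1$. □

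It remains to describe how rigidity can fail. Write $g^{[s]}=s^Egs^{-E}$, and let $J_B(g)$ be the integral defining $J(g)$, restricted to $B$. From $s^E\nu=s\nu$ we get
$$J_B(g^{[s]})=s^{-1}J_{s^{-E}B}(g). \tag{11}$$
Call $V\in\mathcal G$ a *shear* if $V\ne I$ and $V^{[s]}\to I$ as $s\to\infty$. Conjugation preserves eigenvalues, so $V-I$ is nilpotent. The powers of $V$ are then unbounded, so $V\notin\mathcal K$.

**Proposition 2** The measure $\nu$ is not rigid if and only if $\mathcal N$ contains a shear. Every shear $V\in\mathcal N$ satisfies
$$\|V^{[s]}-I\|=O(s^{-1/2}),\qquad\int_1^\infty\|V^{[s]}-I\|^2\,ds<\infty. \tag{12}$$

**Proof** Let $U\in\mathcal N\setminus\mathcal K$. By (11), $J(U^{[s]})\to0$. By Lemma 1, $U^{[s]}$ stays bounded as $s\to\infty$ and all its limit points lie in $\mathcal K$. The Jordan decomposition of the map $Z\mapsto EZ-ZE$ then gives $U=U_0+U_1$, where $U_1^{[s]}\to0$ and $U_0^{[s]}$ is a trigonometric polynomial in $\log s$.

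By almost periodicity, $U_0^{[s]}\to U_0$ along some sequence $s\to\infty$. Hence $U_0\in\mathcal K$, and by (11) all $U_0^{[s]}$ lie in $\mathcal K$. The matrix $V=U_0^{-1}U\in\mathcal N$ differs from $I$, and
$$V^{[s]}=I+(U_0^{[s]})^{-1}U_1^{[s]}\to I.$$
So $V$ is a shear. The converse holds because shears lie outside $\mathcal K$.

For (12), we show that there are an annulus $R$ and $\kappa>0$ with
$$J_R(I+Z)\ge\kappa\|Z\|^2\quad\text{for all nilpotent }Z\text{ with }\|Z\|\le\kappa. \tag{13}$$
Otherwise there are nonzero nilpotent $Z_j\to0$, and annuli $R_j$ increasing to $\mathbb R^d\setminus\{0\}$, with $J_{R_j}(I+Z_j)=o(\|Z_j\|^2)$. We may assume that $Z_j/\|Z_j\|$ tends to a nilpotent $Z\ne0$. For smooth $\phi$ with compact support in $\mathbb R^d\setminus\{0\}$, the Cauchy–Schwarz inequality gives
$$\int\{\phi(x+Z_jx)-\phi(x)\}\,\nu(dx)=o(\|Z_j\|).$$
Hence $\int\nabla\phi(x)\cdot Zx\,\nu(dx)=0$. Applied to $\phi(e^{uZ}\,\cdot)$, this shows that $e^{uZ}\nu=\nu$ for all real $u$. But $e^{uZ}$ is unbounded, contradicting Lemma 1(ii). So (13) holds.

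The first part of (12) follows from (11) and (13). For the second, (11) gives
$$\int_0^\infty J_R(V^{[s]})\,ds\le J(V)\,\sup_x\int_0^\infty1\{s^Ex\in R\}\,\frac{ds}s.$$
The supremum is finite: since $\|s^E\|\to0$ as $s\downarrow0$, the ratio of any two values of $s$ with $s^Ex\in R$ is bounded. Now apply (13). □

**Proof of Theorem 1** Condition on $X_1,\dots,X_m$. By Lemma 3 and a subsequence argument, we may treat the template as deterministic, with $H=H_n\to H_\infty\in\mathcal H$ and with the density $q_n$ of $H_n^{-1}\widehat\nu$ converging to $q$ in the tail.

By right invariance of $dg$, nothing changes if we replace $\widehat q$, $\widehat S$ and $\widehat S\setminus B_r$ by
$$q_n,\qquad S_n=H_n^{-1}\widehat S,\qquad D_n=S_n\setminus H_n^{-1}B_r.$$
By equivariance we may also transform $X_{m+1},\dots,X_n$, $P$ and $Q$ by $A_{1/p}^{-1}$. Then $P/p$ has density $q^{(1/p)}$, and Lemma 2 applies both to $S_n$ and to $Q$.

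Put $\varphi=\varphi^{cq}$ and $\varphi_n=\varphi^{c_nq_n}$, with posteriors $\pi_y$ and $\pi_{n,y}$. By Lemma 4, the law of $Y$ is within $o(1)$, in total variation, of both $\varphi\,dy$ and $\varphi_n\,dy$. By Lemma 5(iii),
$$\|\widehat\pi-\pi_Y\|_1\to0\quad\text{in probability}. \tag{14}$$
The sets $D_n$ all avoid a fixed ball $B_a$. So $\widehat Q$ avoids $B_{a/M}$ whenever $\widehat\pi\{\|g^{-1}\|\le M\}\ge1/2$. By (14), this event has limiting probability arbitrarily close to one for large $M$.

Regard $\widehat Q$ and $\widehat\delta$ as functions of $y$, and set $\Lambda_n(y)=\int_{\widehat Q(y)\triangle S_n}q_n$. For $D\subset B_{a/M}^c$,
$$\int_{D\triangle S_n}q_n=1+\int_D(q_n-2q_n1_{S_n}).$$
By (7), this converges to $\nu(D\triangle S)$ uniformly in $D$. The same is true of $e(D)$. Thus
$$e(\widehat Q)=\nu(\widehat Q\triangle S)+o_{\mathbb P}(1)=\Lambda_n(Y)+o_{\mathbb P}(1). \tag{15}$$

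By equivariance, $\widehat\delta(y)$ is the $(1-\alpha)$-quantile of $\Lambda_n(g^{-1}y)$ under $\pi_{n,y}$, and $\widehat\delta(g^{-1}y)=\widehat\delta(y)$. Applying (8) to the indicators of $\{\Lambda_n\le\widehat\delta\}$ and $\{\Lambda_n<\widehat\delta\}$ gives
$$\int_{\{\Lambda_n<\widehat\delta\}}\varphi_n\le(1-\alpha)\int\varphi_n\le\int_{\{\Lambda_n\le\widehat\delta\}}\varphi_n.$$
Since $\int\varphi_n\to1$, the theorem follows from (15). □

**Proof of Theorem 2** (a) We keep the reductions and notation of the preceding proof. Let $\sigma$ be the sum of $\nu$ and Lebesgue measure, and consider
$$F(g,H)=\sigma\big(g(S\setminus H^{-1}B_r)\triangle S\big),\qquad(g,H)\in\mathcal G\times\mathcal H.$$
The sets $g(S\setminus H^{-1}B_r)$ have complements of finite volume, so they vary continuously in Lebesgue measure. Locally they all avoid a common ball about the origin, outside which $\nu$ is finite and absolutely continuous. Hence $F$ is continuous. For the same reason, (7) gives $\sigma(gD_n\triangle S)\to F(g,H_\infty)$ uniformly for $g$ in compact sets.

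Since $\mathcal K$ is compact, its elements preserve volume. They therefore preserve $\sigma$ and, up to null sets, $S$. On $\mathcal K\times\mathcal H$ we get
$$F(g,H)=\sigma(S\cap H^{-1}B_r)\le(1+b)\,|H^{-1}B_r|\le C_1r^d.$$
Choose a relatively compact open set $\mathcal O\supset\mathcal K$ in $\mathcal G$ such that $F\le2C_1r^d$ on $\mathcal O\times\mathcal H$. It does not depend on $\ell$.

Suppose that $\widehat\pi(\mathcal O)\ge3/4$. Then each $x\in\widehat Q\triangle S$ belongs to $gD_n\triangle S$ for a set of $g\in\mathcal O$ of posterior mass at least $1/4$. Consequently
$$\sigma(\widehat Q\triangle S)\le4\int_{\mathcal O}\sigma(gD_n\triangle S)\,\widehat\pi(dg)\le8C_1r^d+o(1).$$
By (14) and Lemma 4,
$$\limsup_{n\to\infty}\mathbb P\big(\widehat\pi(\mathcal O)<3/4\big)\le\mathbb P\big(\pi_{Y_\ell(\Pi)}(\mathcal O)<4/5\big).$$
By Proposition 1 and rigidity, the right side tends to zero as $\ell\to\infty$. With (7) and (15), this proves the required bounds for $e(\widehat Q)$, $v(\widehat Q)$ and $\Lambda_n(Y)$.

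For the bound on $\widehat\delta$, note that (8) gives, for every $x$,
$$\alpha\int_{\{\widehat\delta>x\}}\varphi_n\le\int_{\{\Lambda_n>x\}}\varphi_n.$$
This completes (5). A diagonal argument yields $\ell_n$ and $r_n$. By equivariance, the same sequences serve for all $gP$.

(b) Take a shear $V\in\mathcal N$. Let $P_0$ have density $f_0=\chi^2q$, where $0\le\chi\le1$ is Lipschitz, vanishes near the origin and equals one outside a ball. Dilating $\chi$ makes the integral equal to one. Then (1) holds with $A_t=t^E$.

Put $t=1/p$, $g_n=V^{[t]}$ and $P_1=g_nP_0$, with density $f_1$. By (11) and (12),
$$\|\sqrt{f_1}-\sqrt{f_0}\|_2\le J(g_n)^{1/2}+\|(\chi\circ g_n^{-1}-\chi)\sqrt q\|_2=O(\sqrt p)=O(n^{-1/2}).$$
The Hellinger affinity of the two $n$-fold product measures is thus bounded away from zero. So is the sum of the error probabilities of any test between them.

Let $Q_0$ and $Q_1=g_nQ_0$ be the two quantile regions. Their complements have equal volume, and Lemma 2 gives
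$$\frac{|Q_0\triangle Q_1|}{|Q_0^c|}\to\frac{|S\triangle VS|}{|S^c|}=:3\kappa.$$
For $x\notin\ker(V-I)$, the orbit $V^jx$ is a nonconstant polynomial in $j$ and tends to infinity. By Poincaré's recurrence theorem, $V$ preserves no set of finite positive volume. Hence $\kappa>0$. For large $n$, no set has $v<\kappa$ for both $P_0$ and $P_1$. For any estimator, the probabilities of $\{v\ge\kappa\}$ under $P_0$ and $P_1$ therefore have a sum bounded away from zero. The same bound holds for $aP_0$ and $ag_nP_0$, uniformly in $a\in\mathcal G$.

Suppose that an estimator were consistent under $aP_0$ for all $a$ in a non-null set. By Egorov's theorem, the probability of $\{v\ge\kappa\}$ would tend to zero uniformly on a set $\Theta$ of positive Haar measure. By the Steinhaus–Weil theorem, $\Theta^{-1}\Theta$ is a neighborhood of $I$. Since $g_n\to I$, for large $n$ there is an $a_n\in\Theta$ with $a_ng_n\in\Theta$. This is a contradiction.

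The same argument applies to the loss $e$ provided that
$$\int_{S\triangle VS}\min(q,q_V)>0,$$
because this integral is a lower bound for $\liminf p^{-1}\int_{Q_0\triangle Q_1}\min(f_0,f_1)$. It is positive if $q>0$ almost everywhere. In the situation of Theorem 3(c), the proof below shows that $q>0$ on the orthant, and that $V$ can be chosen to map the orthant into itself. Both $q$ and $q_V$ are then positive on $V(S^c)\setminus S^c$, which has volume $\frac12|S\triangle VS|>0$. □

**Proof of Theorem 3** (a) A commutative group contains no shear. In general, the eigenvalues of $Z\mapsto EZ-ZE$ have real parts at least $-\Delta$. By the Jordan decomposition, each $V\ne I$ has $\|V^{[s]}-I\|\ge\kappa s^{-\Delta}$ for some $\kappa>0$ and all large $s$. For $\Delta\le1/2$ this is incompatible with the integrability in (12).

(b) Let $\Delta>1/2$. The map $Z\mapsto EZ-ZE$ has an eigenvalue with real part $-\Delta$. The real or imaginary part of an eigenvector gives a real $Z\ne0$ with $\|Z^{[s]}\|=O(s^{-\Delta})$. This $Z$ is nilpotent, and $V=I+Z$ is a shear.

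Let $R=\{1\le|x|\le\|2^E\|\}$. The sets $2^{-jE}R$, $j\ge0$, cover $B_1\setminus\{0\}$. The Lipschitz condition gives $J_R(V^{[s]})=O(s^{-2\Delta})$. By (11),
$$J(V)\le J_{B_1^c}(V)+\sum_{j\ge0}2^jJ_R(V^{[2^j]})<\infty.$$
So $\nu$ is not rigid. The converse is part (a).

(c) By monotonicity, $q$ is positive on some box $\prod_i(0,a_i)$. By homogeneity it is then positive on the whole orthant.

Suppose that $\gamma_i>\gamma_j$ and $\nu\{x_j<x_i\}<\infty$. Let $V$ replace $x_j$ by $x_j+x_i$ and leave the other coordinates unchanged. It is a shear and maps the orthant into itself. For almost all values of the other coordinates, monotonicity gives
$$\int_0^\infty|q_V-q|\,dx_j=2\int_0^{x_i}q\,dx_j.$$
Hence $J(V)\le2\nu\{x_j<x_i\}<\infty$, and $\nu$ is not rigid.

Conversely, let $V\in\mathcal N$ be a shear. The $(j,i)$ entry of $V-I$ can be nonzero only if $\gamma_i>\gamma_j$. Among the nonzero rows of $V-I$, choose a row $j$ with the largest $\gamma_j$. Then
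$$(Vx)_j=x_j+u(x),\qquad(V^{-1}x)_j=x_j-u(x),$$
where $u\ne0$ is a linear form in the coordinates $x_i$ with $\gamma_i>\gamma_j$, all of which $V$ leaves unchanged. Since $\nu\{x_j<0\}=0$, both $V\nu$ and $V^{-1}\nu$ give $\{x_j<0\}$ mass at most $J(V)$. Thus $\nu\{x_j<|u(x)|\}<\infty$.

Let $x_i$ have coefficient $a\ne0$ in $u$. With all other coordinates fixed, $\{x_i>0:|u(x)|\le x_j\}$ is an interval of length at most $2x_j/|a|$. By monotonicity, its mass is at most that of $(0,2x_j/|a|)$. Therefore
$$\nu\{x_i>2x_j/|a|\}\le\nu\{|u(x)|>x_j\}<\infty.$$
Since $\gamma_i\ne\gamma_j$, the set on the left is $s^E\{x_j<x_i\}$ for some $s>0$. So (6) fails.

Finally, let $0<\gamma_i-\gamma_j\le1$. For $s=2^{l/\gamma_i}$, $l=0,1,\dots$, the boxes
$$s^{-E}\big\{x:0<x_j<s^{\gamma_j-\gamma_i},\ 1<x_{j'}<2\text{ for }j'\ne j\big\}$$
are disjoint subsets of $\{x_j<x_i\}$. Each has $\nu$-measure at least $q(2,\dots,2)\,s^{1+\gamma_j-\gamma_i}\ge q(2,\dots,2)>0$. Hence $\nu\{x_j<x_i\}=\infty$. □
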